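\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{assumptionLN}{Assumption (LN)}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\excess}{excess}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\title{An elementary proof of the sharp misclassification rate\\ for 1-bit matrix completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of \citet{mai}. Under a low-noise assumption, nuclear-norm penalized logistic regression predicts the signs of an $m_1\times m_2$ matrix of rank $r^*$ from $n$ binary observations with excess risk $O(r^*(m_1+m_2)/n)$. Earlier analyses remove the logarithmic factor by combining sharp random matrix inequalities with concentration and peeling. We replace these tools by one determinant computation. It shows that a random sign matrix has operator norm of the desired order once $O(m_1+m_2)$ of its terms, on average, are discarded. The proof covers Bernoulli sampling and sampling with replacement, for every sample size $n<m_1m_2$. We also show that the constant in the theorem must depend on the margin.
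\end{abstract}

\section{Introduction}

Matrix completion asks for a matrix of low rank, given information on a few of its entries. In many applications, such as ratings, votes and surveys, each observation is a single bit. \citet{davenport} modelled this by attaching a random sign to each sampled entry, with a bias determined by the value of that entry. The resulting problem is called 1-bit matrix completion.

Most of its theory concerns the distance between an estimator and the unknown matrix. For predicting a new sign, the relevant quantity is the misclassification excess risk, which compares the probability of a wrong prediction with that of the Bayes classifier. The main theorem of \citet[Theorem 3]{mai} bounds this risk for the nuclear-norm penalized likelihood estimator under a low-noise assumption. The rate is $r^*(m_1+m_2)/n$, with no logarithmic factor. Our purpose is to prove this theorem from first principles.

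\subsection*{Related works and contributions}

The estimator is due to \citet{klopp}, whose estimation bound contains a logarithm. Fast classification rates, also with a logarithm, were obtained for the hinge loss by \citet{cottet} and \citet{alquier}. \citet{mai} combines the comparison inequality of \citet{bartlett} with the logarithm-free rate of \citet{alaya}. The comparison is the easy step. The analysis of Alaya and Klopp needs the spectral norm bounds of \citet{bandeira}, a concentration inequality for empirical processes, and a peeling argument. For sampling with replacement and the squared or Huber loss, \citet{liu} remove the logarithm using the universality inequalities of \citet{brailovskaya}, again with peeling.

These analyses bound the operator norm of a random matrix supported on the sample. We avoid that task. Because the estimator has bounded entries, we may discard as many observations as there are rows and columns. We then examine the observations one at a time and keep only those that cannot change a certain determinant by much. This argument, Lemma~\ref{lem:split}, is our main contribution. It uses a $2\times2$ determinant and Markov's inequality. The rest of the proof is carried out in expectation, so it needs no concentration inequality, peeling or restricted strong convexity. It also reaches the sparse samples for which the earlier bounds retain a logarithm (Section~\ref{sec:estimation}).

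Several ideas are borrowed. It is well known that deleting a small part of a sparse random matrix restores the expected norm; see \citet{feige}, \citet{keshavan} and \citet{le}, where the proofs use nets and edge counts or Grothendieck--Pietsch factorization. Our proof of Lemma~\ref{lem:split} is a variant of the barrier method of \citet{batson}. That method was applied to random sums by \citet{srivastava} and recast as a regularization of the largest eigenvalue by \citet{allenzhu}. Log-determinant barriers also appear in recent work on matrix discrepancy \citep{akbas,bansal}. We have not seen the present rejection argument elsewhere. Splitting a random sign matrix into a spectrally small part and an entrywise small part was used for matrix completion by \citet{shamir}. Keeping a negative term inside the supremum during symmetrization follows \citet{liang}.

\subsection*{Notation and organization of the paper}

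Put $N=m_1m_2$ and $d=m_1+m_2$. A \emph{cell} is a pair $(i,j)$ with $1\le i\le m_1$ and $1\le j\le m_2$, and $E_{ij}$ is the matrix with a one in that cell and zeros elsewhere. The operator, nuclear and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_F$. We write $\|X\|_\infty=\max|X_{ij}|$, $\|X\|_1=\sum|X_{ij}|$ and $\langle A,X\rangle=\sum A_{ij}X_{ij}$. The max-norm $\|X\|_{\max}$ is the minimum, over factorizations $X=UV^\top$, of the product of the largest Euclidean row norms of $U$ and $V$. We set $\sign(0)=1$.

Section~\ref{sec:model} describes the model and Section~\ref{sec:results} states the bounds. The proofs are in Section~\ref{sec:proofs}, where Sections~\ref{sec:split}--\ref{sec:main} contain the entire proof of the main theorem. Section~\ref{sec:conclusion} concludes.

\section{Model and Method}\label{sec:model}

\subsection{One-bit matrix completion}

The unknown matrix $X^*\in\mathbb{R}^{m_1\times m_2}$ has rank $r^*$ and satisfies $\|X^*\|_\infty\le\gamma$. Let
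\[
f(x)=\frac{e^x}{1+e^x},\qquad \kappa=f'(\gamma)=\min_{|x|\le\gamma}f'(x).
\]
Note that $\gamma\kappa\le\gamma e^{-\gamma}\le1$. Fix $1\le n<N$ and put $p=n/N$. Two sampling schemes appear in \citet{mai}, and all our results hold for both.
\begin{itemize}
\item \emph{Sampling with replacement.} Here $T=n$, and $\omega_1,\dots,\omega_T$ are independent uniform cells.
\item \emph{Bernoulli sampling.} Here $T=N$. Independently for each $t$, the index $\omega_t$ is the $t$-th cell with probability $p$ and the empty symbol $\varnothing$ otherwise.
\end{itemize}
In both schemes $\sum_t\P(\omega_t=(i,j))=p$ for every cell. We set $E_\varnothing=0$, and $X_\varnothing=0$ for every matrix $X$. The data are independent pairs $(\omega_t,Y_t)$ with $Y_t\in\{-1,1\}$ and
\[
\P(Y_t=1\mid\omega_t)=f(X^*_{\omega_t}).
\]
The negative log-likelihood is
\[
L(X)=\sum_{t=1}^T\log\bigl(1+e^{-Y_tX_{\omega_t}}\bigr).
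\]
An empty observation contributes a constant and has no effect on the estimators.

The penalized estimator of \citet{klopp} is any
\begin{equation}\label{eq:estimator}
\hat X\in\argmin_{\|X\|_\infty\le\gamma}\Bigl\{\frac1nL(X)+\lambda\|X\|_*\Bigr\}.
\end{equation}
(The corresponding display in \citet{mai} omits the minus sign before the log-likelihood.) The constrained estimators of \citet{davenport} and \citet{cai} minimize $L$ over, respectively,
\begin{align*}
K_*(\gamma,r)&=\{X:\|X\|_\infty\le\gamma,\ \|X\|_*\le\gamma\sqrt{rN}\},\\
K_{\max}(\gamma,r)&=\{X:\|X\|_\infty\le\gamma,\ \|X\|_{\max}\le\gamma\sqrt r\}.
\end{align*}
Both sets contain $X^*$ when $r\ge r^*$ \citep[see][]{cai}.

\subsection{On the estimation error}\label{sec:estimation}

For the error $\|\hat X-X^*\|_F^2/N$, \citet{klopp} obtain the order $r^*d\log(d)/n$. Under Bernoulli sampling, the bounds of \citet{alaya} hold with probability at least $1-4/d$ and have order
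\[
\frac{r^*d}{n}\Bigl(1+\frac{\log^qd}{pd}\Bigr),
\]
with $q=3$ for exponential families and $q=1$ for Lipschitz losses. They are free of logarithms when $pd\gtrsim\log^qd$. The results of \citet{liu} require $n\gtrsim\min(m_1,m_2)\log^4d$. Our proof gives the order $r^*d/n$ in expectation with no lower bound on $n$; see \eqref{eq:frobenius}.

\section{Misclassification excess risk bounds}\label{sec:results}

Let $(\omega,Y)$ be a new observation, with $\omega$ a uniform cell. A classifier $\eta$ assigns a sign to each cell, and its risk is $R(\eta)=\P(Y\ne\eta_\omega)$. The Bayes classifier is $\eta^*=\sign(X^*)$. An estimator gives a classifier $\hat\eta$ by taking signs entrywise, and we study
\[
\excess(\hat\eta,\eta^*)=\E R(\hat\eta)-R(\eta^*).
\]
The theorems are numbered as in \citet{mai}. Theorem~\ref{thm:main} is the main one, and the other two are by-products of its proof.

\subsection{Misclassification excess risk bound}

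\begin{theorem}\label{thm:slow}
Let $r\ge1$, let $K$ be $K_*(\gamma,r)$ or $K_{\max}(\gamma,r)$, and suppose that $X^*\in K$. Any minimizer of $L$ over $K$ satisfies
\[
\excess(\hat\eta,\eta^*)\le\Bigl(\frac{40\gamma}{\kappa}\sqrt{\frac{rd}{n}}\Bigr)^{1/2}.
\]
\end{theorem}

\subsection{Improved bounds with low-noise assumption}

Faster rates hold when no entry has a small nonzero bias. Since $\omega$ is uniform, the assumption of \citet{mai} reads as follows.

\begin{assumptionLN}
There is a constant $c>0$ such that no cell satisfies $0<|f(X^*_{ij})-\frac12|<\frac1{2c}$.
\end{assumptionLN}

\begin{theorem}\label{thm:margin}
Under (LN), the estimators of Theorem~\ref{thm:slow} satisfy
\[
\excess(\hat\eta,\eta^*)\le\frac{40c\gamma}{\kappa}\sqrt{\frac{rd}{n}}.
\]
\end{theorem}

\subsection{Sharp rate}

\begin{theorem}\label{thm:main}
Assume (LN). Fix $a\ge32$ and let $\lambda=a\sqrt{d/(nN)}$. The estimator \eqref{eq:estimator} satisfies
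\[
\excess(\hat\eta,\eta^*)\le\frac{9a^2c}{\kappa^2}\,\frac{\rank(X^*)\,d}{n}.
\]
\end{theorem}

\begin{remark}
The statement in \citet{mai} leaves $\lambda$ unspecified. Our choice depends only on $n$, $m_1$ and $m_2$. That statement also writes the constant as $C_\gamma$, which must be read with the margin constant $c$ held fixed. The next proposition shows that no classifier can avoid the factor $c$.
\end{remark}

\begin{proposition}\label{prop:lower}
Let $m_1\ge m_2$, suppose that $\theta=\sqrt{m_1/n}\le\min(1,\gamma)$, and put $c=1/\tanh(\theta/2)$. For every data-dependent classifier $\hat\eta$ there is a matrix $X^*$ of rank one, with $\|X^*\|_\infty\le\gamma$ and satisfying (LN) with this $c$, for which
\[
\excess(\hat\eta,\eta^*)\ge\frac{c\,d}{72\,n}.
\]
\end{proposition}

Here $c\to\infty$ when, for example, $m_1=m_2\to\infty$ and $n=N-1$.

\section{Proofs}\label{sec:proofs}

Throughout, $\varepsilon_1,\varepsilon_2,\dots$ are independent uniform signs, independent of the indices and the labels.

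\subsection{Splitting a random sign matrix}\label{sec:split}

We would like the matrix $\sum_t\varepsilon_tE_{\omega_t}$ to have norm $O(\sqrt{pd})$. This fails for sparse samples, where a few rows receive unusually many observations. It becomes true after a small correction.

\begin{lemma}\label{lem:split}
Let $1\le k\le N$. Let $\omega_1,\dots,\omega_k$ be random, each a cell or $\varnothing$, with
\[
\P\bigl(\omega_t=(i,j)\mid\omega_1,\dots,\omega_{t-1}\bigr)\le p/k\qquad\text{for all }t,i,j.
\]
Then there are random matrices $A$ and $B$ such that
\[
\sum_{t=1}^k\varepsilon_tE_{\omega_t}=A+B,\qquad\|A\|\le8\sqrt{pd},\qquad\E\|B\|_1\le2d.
\]
\end{lemma}

\begin{proof}
\emph{The potential.} Put $\rho=2\sqrt{pd}$. For an $m_1\times m_2$ matrix $A$, define
\[
H(u,A)=\begin{pmatrix}uI&-A\\-A^\top&uI\end{pmatrix},\qquad
Z(A)=\max_{u\ge\|A\|}e^{-du/\rho}\det H(u,A).
\]
The $d\times d$ matrix $H(u,A)$ has eigenvalues $u\pm\sigma$ for each singular value $\sigma$ of $A$, and its other eigenvalues equal $u$. So it is positive definite exactly when $u>\|A\|$, and its determinant is then at most $u^d$.

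The function being maximized vanishes at $u=\|A\|$ and at infinity. Fix a maximizer $u>\|A\|$ and let $Q=H(u,A)^{-1}$. Setting the logarithmic derivative to zero gives $\tr Q=d/\rho$. Write $j'=m_1+j$ and give the cell $(i,j)$ the score $s_{ij}(A)=Q_{ii}Q_{j'j'}>0$. Then
\begin{equation}\label{eq:scores}
\sum_{i,j}s_{ij}(A)=\Bigl(\sum_{i\le m_1}Q_{ii}\Bigr)\Bigl(\sum_{j\le m_2}Q_{j'j'}\Bigr)\le\frac{(\tr Q)^2}{4}=\frac{d}{16p}.
\end{equation}

\emph{Adding one sign.} Suppose that $s=s_{ij}(A)\le1/16$, and let $b=Q_{ij'}$. Since $Q$ is positive definite, $b^2\le s$. Replacing $A$ by $A+xE_{ij}$ subtracts $x(e_ie_{j'}^\top+e_{j'}e_i^\top)$ from $H(u,A)$. The identity $\det(I-UV)=\det(I-VU)$ therefore gives, for $|x|\le1$,
\[
\frac{\det H(u,A+xE_{ij})}{\det H(u,A)}
=\det\begin{pmatrix}1-xb&-xQ_{j'j'}\\-xQ_{ii}&1-xb\end{pmatrix}
=(1-xb)^2-x^2s\ge1-s-2xb>0.
\]
No eigenvalue crosses zero as $x$ moves from $0$ to $\pm1$, so $u>\|A\pm E_{ij}\|$. Using this same $u$ in the definition of $Z$, we get $Z(A\pm E_{ij})\ge(1-s\mp2b)Z(A)$. Hence
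\begin{equation}\label{eq:step}
\frac12\sum_{\pm}\frac{Z(A)}{Z(A\pm E_{ij})}\le\frac{1-s}{(1-s)^2-4b^2}\le\frac{1-s}{1-6s}\le1+8s.
\end{equation}

\emph{Adding all the signs.} Start from $A_0=0$. At step $t$ let $s_t=s_{\omega_t}(A_{t-1})$, with $s_\varnothing=0$, and set
\[
A_t=\begin{cases}A_{t-1}+\varepsilon_tE_{\omega_t}&\text{if }s_t\le1/16,\\A_{t-1}&\text{otherwise (the term is rejected).}\end{cases}
\]
By \eqref{eq:scores} and the hypothesis, the conditional mean of $s_t$ given the earlier indices and signs is at most $d/(16k)$. This has two consequences. By Markov's inequality, each term is rejected with probability at most $d/k$, so the expected number of rejections is at most $d$. By \eqref{eq:step}, and because a rejection leaves $Z$ unchanged,
\[
\E\frac{1}{Z(A_t)}\le\Bigl(1+\frac{d}{2k}\Bigr)\E\frac{1}{Z(A_{t-1})},
\qquad\text{so that}\qquad
\E\frac{Z(0)}{Z(A_k)}\le e^{d/2}.
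\]

The function $e^{-du/\rho}u^d$ increases up to $u=\rho$ and decreases afterwards. Thus $Z(0)=(\rho/e)^d$, while $\|A_k\|>4\rho$ forces $Z(A_k)\le(4\rho/e^4)^d$. Markov's inequality gives
\[
\P(\|A_k\|>4\rho)\le e^{d/2}(4/e^3)^d\le e^{-d}.
\]
Take $A=A_k$ if $\|A_k\|\le4\rho$ and $A=0$ otherwise, and let $B$ be the rest of the sum. Since $k\le N\le d^2/4\le e^d$, we have $\E\|B\|_1\le d+ke^{-d}\le2d$.
\end{proof}

Put $\mu=16\sqrt{pd}$. Under either sampling scheme, the lemma gives
\begin{equation}\label{eq:split}
\sum_{t=1}^T\varepsilon_tE_{\omega_t}=A+B,\qquad\|A\|\le\mu,\qquad\E\|B\|_1\le4d.
\end{equation}
For sampling with replacement it applies directly, with $k=n$. For Bernoulli sampling, list the cells in an independent uniformly random order, and cut the list into two blocks of lengths $\lceil N/2\rceil$ and $\lfloor N/2\rfloor$. Consider one block on its own, and call its length $k$. Given its first $t-1$ cells and which of them are observed, its $t$-th cell is uniform among $N-t+1\ge k$ cells and is observed with probability $p$. So the lemma applies to each block, and we add the two decompositions.

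\subsection{A uniform bound for the likelihood}\label{sec:uniform}

From now on $X$ ranges over the box $\|X\|_\infty\le\gamma$, and $\Delta=X-X^*$. Let $D(X)=L(X)-L(X^*)$, and let $\bar D(X)$ be its expectation for fixed $X$.

\begin{lemma}\label{lem:uniform}
The random variable $W=\sup_X\{\bar D(X)-D(X)-2\mu\|\Delta\|_*\}$ satisfies $\E W\le16\gamma d$.
\end{lemma}

\begin{proof}
We use the standard symmetrization and contraction arguments \citep{ledoux,meir}, written out because of the penalty. Write $D=\sum_tg_t$, where $g_t$ is the contribution of $(\omega_t,Y_t)$, and let $g_t'$ come from an independent copy of the data. By Jensen's inequality and the symmetry of the independent differences $g_t'-g_t$,
\[
\E W\le\E\sup_X\Bigl\{\sum_t\varepsilon_t(g_t'-g_t)(X)-2\mu\|\Delta\|_*\Bigr\}
\le2\,\E\sup_X\Bigl\{\sum_t\varepsilon_tg_t(X)-\mu\|\Delta\|_*\Bigr\}.
\]
For any bounded functions $h,g$ and a uniform sign $\varepsilon$,
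\[
\E\sup_X\{h(X)+\varepsilon g(X)\}=\tfrac12\sup_{X,X'}\bigl\{h(X)+h(X')+|g(X)-g(X')|\bigr\}.
\]
The logistic loss is $1$-Lipschitz, so $|g_t(X)-g_t(X')|\le|X_{\omega_t}-X'_{\omega_t}|$. Apply the identity conditionally on everything except $\varepsilon_t$. It shows that replacing $g_t(X)$ by $\Delta_{\omega_t}$ cannot decrease the expected supremum. After doing this for each $t$ in turn, \eqref{eq:split} gives
\[
\E W\le2\,\E\sup_X\bigl\{\langle A+B,\Delta\rangle-\mu\|\Delta\|_*\bigr\}\le4\gamma\,\E\|B\|_1\le16\gamma d,
\]
because $\langle A,\Delta\rangle\le\mu\|\Delta\|_*$ and $\langle B,\Delta\rangle\le2\gamma\|B\|_1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:main}

We need three standard deterministic facts, valid for every $X$ in the box.

\emph{Classification.} A wrong sign in the cell $(i,j)$ adds $\delta_{ij}/N$ to the risk, where $\delta_{ij}=|2f(X^*_{ij})-1|$. If $\sign(X_{ij})\ne\sign(X^*_{ij})$, then $\delta_{ij}\le|X^*_{ij}|/2\le|\Delta_{ij}|/2$. Assumption (LN) says that $\delta_{ij}\le c\,\delta_{ij}^2$. Therefore
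\begin{equation}\label{eq:class}
R(\sign X)-R(\eta^*)\le c\,\frac{\|\Delta\|_F^2}{4N}.
\end{equation}

\emph{Curvature.} The expected logistic loss of the value $x$ at the cell $(i,j)$ is $\log(1+e^x)-f(X^*_{ij})x$. Its derivative vanishes at $X^*_{ij}$, and its second derivative is at least $\kappa$ on $[-\gamma,\gamma]$. Each cell is observed $p$ times on average, so
\begin{equation}\label{eq:curvature}
\bar D(X)\ge\frac{\kappa p}{2}\|\Delta\|_F^2.
\end{equation}

\emph{Low rank.} As in \citet{recht}, let $P_1$ and $P_2$ be the orthogonal projections onto the orthogonal complements of the column and row spaces of $X^*$. Put $\Delta_2=P_1\Delta P_2$ and $\Delta_1=\Delta-\Delta_2$. Then $\Delta_1=(I-P_1)\Delta+P_1\Delta(I-P_2)$ has rank at most $2r^*$, and $\|\Delta_1\|_F\le\|\Delta\|_F$ because $\langle\Delta_1,\Delta_2\rangle=0$. The matrices $X^*$ and $\Delta_2$ have orthogonal row spaces and orthogonal column spaces, so their nuclear norms add. Hence $\|X\|_*\ge\|X^*\|_*+\|\Delta_2\|_*-\|\Delta_1\|_*$, and
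\begin{equation}\label{eq:rank}
\|X^*\|_*-\|X\|_*+\|\Delta\|_*\le2\|\Delta_1\|_*\le2\sqrt{2r^*}\,\|\Delta\|_F.
\end{equation}

Now take $X=\hat X$. By \eqref{eq:estimator}, $D(\hat X)\le n\lambda(\|X^*\|_*-\|\hat X\|_*)$, and $n\lambda=a\sqrt{pd}\ge2\mu$. Using \eqref{eq:curvature}, the definition of $W$, and \eqref{eq:rank}, we obtain
\begin{align*}
\frac{\kappa p}{2}\|\Delta\|_F^2
&\le D(\hat X)+n\lambda\|\Delta\|_*+W\\
&\le2a\sqrt{2r^*pd}\,\|\Delta\|_F+W
\le\frac{\kappa p}{4}\|\Delta\|_F^2+\frac{8a^2r^*d}{\kappa}+W.
\end{align*}
Rearrange and take expectations. Since $p=n/N$ and $\gamma\kappa\le1$, Lemma~\ref{lem:uniform} gives, for $r^*\ge1$,
\begin{equation}\label{eq:frobenius}
\frac{\E\|\hat X-X^*\|_F^2}{4N}\le\frac{(8a^2r^*+16\gamma\kappa)\,d}{\kappa^2n}\le\frac{9a^2}{\kappa^2}\,\frac{r^*d}{n}.
\end{equation}
The theorem follows from \eqref{eq:class}. If $r^*=0$, every $\delta_{ij}$ is zero and so is the excess risk. \qed

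\subsection{Proofs of the remaining statements}

\begin{proof}[Proof of Theorems~\ref{thm:slow} and~\ref{thm:margin}]
The inequality $\|UV^\top\|_*\le\|U\|_F\|V\|_F$ shows that $K_{\max}(\gamma,r)\subset K_*(\gamma,r)$. So a minimizer $X$ of $L$ over $K$ has $D(X)\le0$ and $\|\Delta\|_*\le2\gamma\sqrt{rN}$. By \eqref{eq:curvature} and Lemma~\ref{lem:uniform},
\[
\frac{\kappa p}{2}\E\|\Delta\|_F^2\le64\gamma\sqrt{rdn}+16\gamma d.
\]
If $d\le n$, this gives
\[
\frac{\E\|\Delta\|_F^2}{4N}\le\frac{40\gamma}{\kappa}\sqrt{\frac{rd}{n}}.
\]
If $d>n$, the same bound holds because its left side is at most $\gamma^2\le\gamma/\kappa$. Theorem~\ref{thm:margin} now follows from \eqref{eq:class}. Without (LN), the argument for \eqref{eq:class} still gives
\[
R(\sign X)-R(\eta^*)\le\frac{\|\Delta\|_1}{2N}\le\Bigl(\frac{\|\Delta\|_F^2}{4N}\Bigr)^{1/2},
\]
and Jensen's inequality yields Theorem~\ref{thm:slow}.
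\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
We use Assouad's argument and Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ \citep[Chapter 2]{tsybakov}. Let $X^*_{ij}=\theta v_i$, with $v$ uniform on $\{-1,1\}^{m_1}$. Every $\delta_{ij}$ equals $\delta=\tanh(\theta/2)=1/c$, so (LN) holds. Since $\theta\le1$, we have $\theta/3\le\delta\le\theta/2$.

Row $i$ receives $n/m_1$ observations on average. So the laws of the data for two vectors $v$ that differ only in $v_i$ have Kullback--Leibler divergence $(n/m_1)\,\delta\theta\le1/2$, and total variation distance at most $1/2$. On average over $v$, each $\hat\eta_{ij}$ therefore differs from $v_i$ with probability at least $1/4$. For some $v$ it follows that
\[
\excess(\hat\eta,\eta^*)\ge\frac\delta4=\frac{c\delta^2}{4}\ge\frac{c\,m_1}{36n}\ge\frac{c\,d}{72n}.\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:conclusion}

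The rate $r^*d/n$ does not require a sharp bound on the norm of the whole random sign matrix. The entrywise constraint on the estimator allows $O(d)$ terms to be discarded, and a determinant potential identifies which ones. With this step, the theorem follows from elementary inequalities, under both sampling schemes and for every $n<m_1m_2$.

Like \citet{mai}, we have assumed a correctly specified logistic model and uniform sampling. The constants are not optimized, and the factor $\kappa^{-2}$ grows like $e^{2\gamma}$. We do not know whether such growth is necessary for the misclassification risk.

\end{document}
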